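# A Short Stability Proof for Coupled PCA Learning Rules in the Lagrange-Newton Framework

Claude

*Autonomous unpublished manuscript*

**Abstract.** Möller (2022) derived coupled learning rules for principal component analysis (PCA) from a Newton descent on a Lagrange function. His main result is that the eigenpair selected through the Hessian is an attractor, and that no other eigenpair is. We give a short proof which yields the complete spectra of the Jacobians. For exact Hessians, the instability comes from a cyclic permutation of three vectors. For the learning rules, the Jacobian can be read off from scalar equations, for the principal and for an arbitrary eigenpair at once. The critical case of a preceding eigenpair needs no linearization, since the velocity there is not zero.

## 1. Introduction

Neural learning rules for PCA go back to Oja (1982). In the *coupled* rules of Möller and Könies (2004), an eigenvalue estimate is updated together with the eigenvector estimate, which roughly equalizes the convergence speed over all directions. Möller (2020) obtained such rules from a Newton zero finder. Möller (2022) obtained them from a Lagrange function and added a rule for the $p$-th eigenpair.

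That paper has no numbered theorem. Its main result is the stability statement of its sections 6, 7.3 and 8.3:

- With the **exact Hessian** of eigenpair $p$, this eigenpair attracts with speed $-1$ from all directions, and all other eigenpairs are saddle points.
- With the **approximated Hessian** used in the learning rules, eigenpair $p$ is an attractor, the following eigenpairs are saddle points, and the preceding eigenpairs are unstable.

The weak point is the length of the proof, which takes about twenty pages. It expands a determinant of order $n+1$ and computes two Jacobians by matrix calculus. It then repeats the analysis of the second rule by perturbation, because the Jacobian suggests the wrong answer at the preceding eigenpairs. We know of no other proof for exact Hessians or for $p>1$.

We prove the result (Theorems 1 and 2) without determinants or perturbation expansions, and without differentiating the learning rules in matrix form. The tools are known. Eigenvector coordinates and their ratios are classical for Oja's rule (Oja, 1982; explicit solutions: Yan et al., 1994; Wyatt and Elfadel, 1995). Reading eigenvalues from the growth factors of vanishing coordinates is standard for Lotka-Volterra systems (Hofbauer and Sigmund, 1998). The cancellation in section 5.2 occurs in Möller (2022, section 8.3.1) as an intermediate step for one block of the Jacobian. Our contribution is to start from this cancellation and to obtain all cases from the resulting equation.

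Two formulations in the original cannot be taken literally. First, the preceding eigenpairs are called saddle points, but they are not fixed points. We prove the instability inequality that this term stands for, and the stronger fact that *every* nearby solution leaves. Second, convergence to the desired eigenpair is only local, as the original simulations suggest. In a supplement we determine the behavior at a larger distance. Related convergence results for normalized discrete-time coupled rules are due to Nguyen and Yamada (2013).

Sections 2 and 3 introduce the notation and the Hessian. The proof is given in section 4 for exact Hessians and in sections 5.1 to 5.3 for the learning rules. Section 6 contains the supplement, and section 7 concludes.

## 2. Notation

**Dimensions:**

- $n$: data dimension, $n\ge2$
- $p$: index of the desired eigenpair, $1\le p\le n$
- $q$: index of the eigenpair under examination, $1\le q\le n$

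**Matrices and vectors:**

- $\mathbf C$: covariance matrix, with eigenvalues $\lambda_1>\dots>\lambda_n\ge0$ and orthonormal eigenvectors $\mathbf v_1,\dots,\mathbf v_n$
- $\mathbf z=(\mathbf w,l)$: state, consisting of eigenvector estimate and eigenvalue estimate
- $\mathbf z_q=(\mathbf v_q,\lambda_q)$: eigenpair $q$
- $\mathbf a_k=(\mathbf v_k,0)$ and $\mathbf b=(\mathbf 0,1)$: orthonormal basis of the state space

**Scalars:**

- $x_k=\mathbf v_k^T\mathbf w$: coordinates of $\mathbf w$
- $s=\mathbf w^T\mathbf w=\sum_k x_k^2$ and $r=\mathbf w^T\mathbf C\mathbf w=\sum_k\lambda_kx_k^2$
- $d_k$: deflated eigenvalues, $d_k=0$ for $k<p$ and $d_k=\lambda_k$ for $k\ge p$

We call a fixed point an *attractor* if all eigenvalues of the Jacobian have negative real part. We call it a *saddle point* if all real parts are non-zero and both signs occur. For a smooth vector field, an attractor is locally exponentially stable and a saddle point is unstable (Khalil, 2002, chapter 4).

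## 3. Criterion and General Hessian

The Lagrange criterion for maximal variance at unit length is

$$J=\tfrac12\,\mathbf w^T\mathbf C\mathbf w-\tfrac12\,l\,(\mathbf w^T\mathbf w-1).\tag{1}$$

Its gradient and Hessian are

$$\nabla J=\begin{pmatrix}\mathbf C\mathbf w-l\mathbf w\\ \tfrac12(1-s)\end{pmatrix},\qquad \mathbf H=\begin{pmatrix}\mathbf C-l\mathbf I&-\mathbf w\\-\mathbf w^T&0\end{pmatrix}.\tag{2}$$

The gradient vanishes exactly at the points $(\pm\mathbf v_q,\lambda_q)$. The Hessian $\mathbf H_q$ at $\mathbf z_q$ acts on our basis by

$$\mathbf H_q\mathbf a_k=(\lambda_k-\lambda_q)\,\mathbf a_k\quad(k\ne q),\qquad \mathbf H_q\mathbf a_q=-\mathbf b,\qquad \mathbf H_q\mathbf b=-\mathbf a_q.\tag{3}$$

Thus $\mathbf H_q^{-1}$ divides $\mathbf a_k$ by $\lambda_k-\lambda_q$ for $k\neq q$, and it agrees with $\mathbf H_q$ on $\mathbf a_q$ and $\mathbf b$.

## 4. Stability Analysis for Exact Hessians

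At $\mathbf z_q$, the Newton descent $\dot{\mathbf z}=-\mathbf H_p^{-1}\nabla J$ has the Jacobian $\mathbf M=-\mathbf H_p^{-1}\mathbf H_q$. For $q=p$ this is $-\mathbf I$. For $q\ne p$, equation (3) shows that $\mathbf M$ maps

$$\mathbf a_p\;\mapsto\;(\lambda_p-\lambda_q)\,\mathbf b\;\mapsto\;-\mathbf a_q\;\mapsto\;\mathbf a_p,$$

and that each remaining $\mathbf a_k$ is an eigenvector. A cyclic permutation of three independent vectors has the cube roots of unity as its eigenvalues. The spectrum of $\mathbf M$ is therefore

$$1,\qquad-\frac12\pm\frac{\sqrt3}{2}\,\mathrm i,\qquad-\frac{\lambda_k-\lambda_q}{\lambda_k-\lambda_p}\quad(k\ne p,q).\tag{4}$$

The sign of $\mathbf v_q$ is arbitrary, so this also covers $(-\mathbf v_q,\lambda_q)$. At $(-\mathbf v_p,\lambda_p)$, the last two signs in (3) are reversed, so the Jacobian fixes $\mathbf a_p$ and $\mathbf b$ and negates the other $\mathbf a_k$. We have proved:

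**Theorem 1.** *The system $\dot{\mathbf z}=-\mathbf H_p^{-1}\nabla J$ has the attractor $\mathbf z_p$, with Jacobian $-\mathbf I$. All its other fixed points are saddle points. For $q\ne p$, the spectrum at $(\pm\mathbf v_q,\lambda_q)$ is (4).*

The attraction is not global: we have $\dot x_p=\frac12(1-s)\le\frac12(1-x_p^2)$, so $x_p$ keeps decreasing if it starts below $-1$.

## 5. Principal and Arbitrary Eigenpair

The principal eigenpair is the case $p=1$, where sums over $i<p$ are empty. The learning rules contain $l^{-1}$, so from now on $l\ne0$, and the eigenpairs $p$ and $q$ have positive eigenvalues.

### 5.1 Inverse Hessian

We first recall how Möller's rule is constructed. By (3),

$$\mathbf H_p^{-1}=\begin{pmatrix}\sum_{k\ne p}(\lambda_k-\lambda_p)^{-1}\mathbf v_k\mathbf v_k^T&-\mathbf v_p\\-\mathbf v_p^T&0\end{pmatrix}.$$

The unknown eigenvalues $\lambda_k$, $k>p$, are replaced by zero. Their eigenvectors are then eliminated by $\sum_{k>p}\mathbf v_k\mathbf v_k^T=\mathbf I-\sum_{k\le p}\mathbf v_k\mathbf v_k^T$. Finally, $(\mathbf v_p,\lambda_p)$ is replaced by $(\mathbf w,l)$. This gives

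$$\mathbf G=\begin{pmatrix}\mathbf S+l^{-1}(\mathbf w\mathbf w^T-\mathbf I)&-\mathbf w\\-\mathbf w^T&0\end{pmatrix},\qquad \mathbf S=\sum_{i<p}\left(\frac1{\lambda_i-l}+\frac1l\right)\mathbf v_i\mathbf v_i^T.\tag{5}$$

These replacements only define the rule. The analysis does not assume that they are accurate.

### 5.2 Newton Descent

Multiplying out $\dot{\mathbf z}=-\mathbf G\,\nabla J$ gives the learning rule

$$\dot{\mathbf w}=l^{-1}(\mathbf C\mathbf w-r\mathbf w)+\tfrac12(s-1)\,\mathbf w-\mathbf S\,(\mathbf C\mathbf w-l\mathbf w),\qquad\dot l=r-ls.\tag{6}$$

For $i<p$, coordinate $i$ of $\mathbf S(\mathbf C\mathbf w-l\mathbf w)$ is

$$\left(\frac1{\lambda_i-l}+\frac1l\right)(\lambda_i-l)\,x_i=\frac{\lambda_i}{l}\,x_i,$$

which cancels coordinate $i$ of $l^{-1}\mathbf C\mathbf w$. Hence the rule reads

$$\boxed{\;\dot x_k=\left(\frac{d_k}{l}-g\right)x_k,\qquad\dot l=r-ls,\qquad\text{where}\quad g=\frac rl-\frac{s-1}{2}.\;}\tag{7}$$

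The poles of (6) at $l=\lambda_i$ are thus removable, and (7) is the unique continuous extension of (6) to all $l\ne0$. The system is symmetric under $\mathbf w\mapsto-\mathbf w$, and $g=1$ at every eigenpair.

### 5.3 Stability Analysis

For $q\ge p$, equation (7) shows that $\mathbf z_q$ is a fixed point. The coordinates $x_k$, $k\ne q$, enter $r$ and $s$ only through their squares. We may therefore put $r=\lambda_qx_q^2$ and $s=x_q^2$ without changing the Jacobian at $\mathbf z_q$:

$$\begin{aligned}
\dot x_k&=\left[\frac{d_k}{l}-g\right]x_k\qquad(k\ne q),\\
\dot x_q&=\left[-\left(\frac{\lambda_q}{l}-\frac12\right)x_q\,(x_q+1)\right](x_q-1),\\
\dot l&=\left[-x_q^2\right](l-\lambda_q).
\end{aligned}$$

Each right-hand side is a smooth bracket times the deviation of its own variable from $\mathbf z_q$. So the Jacobian is diagonal, and its entries are the values of the brackets at $\mathbf z_q$:

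$$\alpha_k=\frac{d_k}{\lambda_q}-1\quad(k\le n,\ k\ne q),\qquad\alpha_q=\alpha_{n+1}=-1.\tag{8}$$

In the **first case**, $q=p$, we have $d_k<\lambda_p$ for all $k\ne p$. All eigenvalues are negative.

In the **second case**, $q>p$, we have $\alpha_p>0>\alpha_q$, and no eigenvalue is zero.

In the **third case**, $q<p$, we have $d_q=0$. Inserting $\mathbf z_q$ into (7) gives

$$\dot{\mathbf w}=-\mathbf v_q,\qquad\dot l=0.\tag{9}$$

By continuity, $\dot x_q\le-\frac12$ in a ball of some radius $\eta$ around $\mathbf z_q$. Every solution leaves this ball within time $4\eta$.

It remains to look for **further fixed points**. All points $(\mathbf 0,l)$ are fixed. At a fixed point with $\mathbf w\ne\mathbf 0$, the equation $r=ls$ gives $g=\frac12(s+1)>0$, so $x_k\ne0$ implies $d_k=lg\ne0$. The non-zero $d_k$ are distinct, so exactly one coordinate $x_q$ is non-zero, and $q\ge p$. Now $r=ls$ gives $l=\lambda_q$, hence $g=1$ and $s=1$. We have proved:

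**Theorem 2.** *The fixed points of the learning rule (6) are $(\pm\mathbf v_q,\lambda_q)$ with $q\ge p$, and the points with $\mathbf w=\mathbf 0$. For $q\ge p$, the Jacobian at $(\pm\mathbf v_q,\lambda_q)$ has the spectrum (8).*

1. *The desired eigenpair $(\pm\mathbf v_p,\lambda_p)$ is an attractor. Its spectrum consists of $-1$, taken $p+1$ times, and of $\lambda_k/\lambda_p-1$ for $k>p$. The latter values are close to $-1$ if $\lambda_k\ll\lambda_p$.*
2. *Each following eigenpair, $q>p$, is a saddle point.*
3. *Each preceding eigenpair, $q<p$, has a neighborhood in which no solution can stay longer than a fixed finite time. In particular, no solution converges to it as $t\to\infty$.*

This includes the results of Möller's perturbation analysis, which concern the scalar product of a perturbation $\boldsymbol\delta=\mathbf z-\mathbf z_q$ with $\dot{\mathbf z}$. For $q\ge p$, the Jacobian is diagonal in an orthonormal basis, so the product is $\sum_k\alpha_k\delta_k^2+O(\|\boldsymbol\delta\|^3)$. For $q<p$ and $\boldsymbol\delta=(-\varepsilon\mathbf v_q,\nu)$, equation (7) gives exactly

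$$\boldsymbol\delta^T\dot{\mathbf z}=\varepsilon(1-\varepsilon)\,g-\nu^2(1-\varepsilon)^2.$$

Since $g\to1$ as $\boldsymbol\delta\to\mathbf 0$, this is his expression $\varepsilon-\nu^2$ to leading order. It is positive for small $\varepsilon>0$ and $|\nu|\le\varepsilon$, and negative for small $\varepsilon<0$ and small $\nu$. Equation (9) also explains why the Jacobian was misleading in this case: it was evaluated at a point where the velocity is not zero.

### 5.4 Learning Rule System and Relation to Deflation

In the full system, stages $p=1,\dots,m$ run in parallel, and each uses the estimates of the previous stages in (5). When all stages are at their desired eigenpairs, no denominator vanishes. The Jacobian is block triangular, and its diagonal blocks are those of Theorem 2 for $q=p$. This state is therefore an attractor of the full system.

Deflation applies the rule for the principal eigenpair to $\sum_kd_k\mathbf v_k\mathbf v_k^T$. This gives (7) with $r$ replaced by $r-\sum_{i<p}\lambda_ix_i^2$. The change is of second order at $\mathbf z_q$ for $q\ge p$, so (8) holds for deflation as well. The two methods thus have the same linearized convergence speed, which answers the local part of a question in Möller (2022, section 8.6).

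## 6. Behavior at a Larger Distance

This section is not needed for Theorems 1 and 2. We follow a solution of (7) with $l(0)>0$ and $x_p(0)\ne0$. By symmetry we may assume $x_p(0)>0$, and by (7) $x_p$ then stays positive.

**Direction.** The term $g$ cancels from the ratios of coordinates:

$$\frac{d}{dt}\,\frac{x_k}{x_p}=-\frac{\lambda_p-d_k}{l}\,\frac{x_k}{x_p},\qquad\text{with }\lambda_p-d_k>0\text{ for }k\ne p.\tag{10}$$

While $l>0$, the quantity $\kappa=s/x_p^2$ therefore does not increase, and $\rho=r/s$ stays in $[\lambda_p/\kappa(0),\lambda_1]$. Since $\dot l=s(\rho-l)$, the estimate $l$ stays between two positive constants.

**Length.** We use the Bernoulli substitution $y=(l\,x_p)^{-2}$. From (7) we have $g=\dot l/l+\frac12(s+1)$, which gives

$$\dot y=\frac{\kappa}{l^2}-\beta y,\qquad\beta=\frac{2\lambda_p}{l}-1,\qquad s=\frac{\kappa}{l^2y}.\tag{11}$$

As $\beta$ is bounded, $y$ stays away from zero on bounded time intervals. So $s$ is bounded on such intervals, and the solution exists for all $t\ge0$.

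**Limit.** Now (10) gives $x_k/x_p\to0$ for $k\ne p$, so $\kappa\to1$ and $\rho\to\lambda_p$. By Lemma 1 in the appendix, $l$ has a limit $l_\infty>0$, which equals $\lambda_p$ if $\int_0^\infty s\,dt=\infty$. Let $\beta_\infty$ be the limit of $\beta$.

If $\beta_\infty>0$, Lemma 1 applies to (11) for large $t$, with $a=\beta$ and $c=\kappa/(l^2\beta)$. It gives $s\to\beta_\infty>0$. The integral of $s$ then diverges, so $l_\infty=\lambda_p$ and $s\to1$.

If $\beta_\infty\le0$, then for each $\eta>0$ we eventually have $\dot y\ge\kappa/l^2-\eta y$. Comparison with the corresponding equation and Lemma 1 give $\liminf y\ge1/(l_\infty^2\eta)$. Hence $y\to\infty$ and $s\to0$.

**The second alternative occurs.** For $l_0>2\lambda_p$, all factors $d_k/l-g$ are negative at $(\mathbf 0,l_0)$, where $g=\frac12$. In a neighborhood of this point we thus have $\dot s\le-\gamma s$ and $|\dot l|\le Ks$ with constants $\gamma,K>0$. There $s$ decays exponentially, and $l$ moves by at most $Ks(0)/\gamma$. Solutions starting close enough therefore remain in the neighborhood, and $\mathbf w\to\mathbf 0$. We have proved:

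**Proposition 3.** *Every solution of (7) with $l(0)>0$ and $\mathbf v_p^T\mathbf w(0)\ne0$ converges, either to $(\pm\mathbf v_p,\lambda_p)$ or to a point $(\mathbf 0,l_\infty)$ with $l_\infty\ge2\lambda_p$. Each alternative occurs on a non-empty open set of initial states.*

This agrees with the simulations of Möller (2022, section 8.5), where the weight vector sometimes collapsed for large initial eigenvalue estimates.

## 7. Conclusions and Future Work

The stability result rests on two observations: a cycle of three vectors for exact Hessians, and the product form (7) for the learning rules. They also explain why the Jacobian has complex eigenvalues in the first case and real ones in the second, a point left open in the original paper.

Like the original analysis, ours concerns the averaged rules in continuous time. Proposition 3 also assumes that the preceding eigenpairs are known exactly. Finite step sizes, online rules, and the global behavior of the parallel system remain to be studied.

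## A. Lemmata

The following standard fact is used only in section 6.

**Lemma 1.** *Let $a\ge0$ and $c$ be continuous on $[t_0,\infty)$, let $c(t)\to c_\infty\in\mathbb R$, and let $\dot u=a\,(c-u)$. Then $u$ has a finite limit. If $\int_{t_0}^\infty a\,dt=\infty$, the limit is $c_\infty$.*

*Proof.* With $A(t)=\int_{t_0}^ta(\tau)\,d\tau$ we have

$$u(t)=e^{-A(t)}\left(u(t_0)+\int_{t_0}^ta(\tau)\,e^{A(\tau)}\,c(\tau)\,d\tau\right).$$

If $A$ is bounded, both factors converge. Otherwise, we read the formula as a weighted mean of $u(t_0)$ and the values $c(\tau)$. For any fixed $T$, the total weight of $u(t_0)$ and of the times $\tau\le T$ is $e^{A(T)-A(t)}$, which tends to zero. Hence $u\to c_\infty$. ∎
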